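# Estimating the Fisher Information of a Smoothed Density from Noisier Data: Infinitely Many Elbows in the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be an $\alpha$-Hölder density and $\varphi_t$ the density of $N(0,t)$. Kotekal (2025) found the minimax rate for estimating the Fisher information of $f*\varphi_t$ from a clean sample of $f$. We ask what happens when the sample comes from $f*\varphi_s$ with $s>t$. For $s=n^{-\gamma}$ and $t=\lambda s$, we determine the rate up to constants: for periodic densities whenever $0<\gamma<4/(4\alpha+1)$, and for Kotekal's compactly supported class when $\gamma$ is small. For every $0<\lambda<1$, the exponent is a piecewise linear function of $\gamma$ with infinitely many elbows, whose locations are explicit. The entropy and the mutual information have the same sequence of elbows and lose their parametric rate.

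## 1. Introduction

Write $f_u=f*\varphi_u$. The Fisher information of a smoothed density,
$$\mathcal I(f_t)=\int \frac{f_t'(x)^2}{f_t(x)}\,dx,$$
determines the smallest mean squared error of denoising at noise level $t$, which is $t-t^2\mathcal I(f_t)$. Kotekal (2025) showed that plug-in estimators of $\mathcal I(f_t)$ are minimax optimal given clean data from a compactly supported Hölder density. For $n^{-2/(2\alpha+1)}\le t\le c$ the rate is $n^{-1/2}t^{-3/4}$, and it is set by the jumps of $f$ at the ends of its support.

In this regime the first step of his estimator is to blur the data, so it is natural to ask whether the data had to be clean. Suppose we observe
$$Y_1,\dots,Y_n\overset{\text{iid}}{\sim}f_s$$
with $s$ known. If $s$ is a fixed fraction of $t$, nothing is lost (Remark 1.3). If $s>t$, we are using one instrument to predict the performance of a better one. A similar extrapolation arises when diffusion models are trained on noisy data (Daras et al., 2024).

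This problem turns out to have infinitely many regimes. The Fisher information is nonlinear, so it couples a visible oscillation of $f$ at frequency $\xi$ to an oscillation at frequency $k\xi$ that the noise hides. Every sufficiently large integer $k$ is the worst case for some range of noise levels.

### 1.1. Related work

For clean data and no smoothing, the theory is due to Bickel & Ritov (1988), Birgé & Massart (1995) and Laurent (1997). For periodic densities the rate is $n^{-1/2}+n^{-4(\alpha-1)/(4\alpha+1)}$. It has a single elbow and agrees with the rate for the quadratic functional $\int (f')^2$. We borrow from these works both the second-order correction of a pilot estimator and the random-sign lower bound.

Cao et al. (2020) give upper bounds for estimating $\mathcal I(f_t)$ from samples of $f_t$. Goldfeld et al. (2020) ask how much clean samples help in estimating the smoothed entropy. Neither considers $s>t$.

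For $s>t$, recovering $f_t$ is a deconvolution problem with supersmooth signal and noise, and its rates are polynomial (Lacour, 2006; Kim & Sen, 2026). Small-noise asymptotics for deconvolution were studied by Delaigle (2008), and linear functionals by Butucea & Comte (2009) and Pensky (2017). The closest result is that of Butucea (2007) on quadratic functionals. In our notation it implies that $\int f_t^2$ can be estimated at rate $n^{-1/2}$ when $s,t$ are fixed and $t>s/2$. We know of no earlier minimax result for the Fisher information or the entropy of $f_t$ when $s>t>0$.

### 1.2. Main contribution

Fix $\alpha\ge1$, $0<c_d<\frac12<C_d$ and a large $L$. As in Kotekal (2025), $\mathcal F_\alpha$ is the class of densities supported on $[-1,1]$ that satisfy $c_d\le f\le C_d$ and $\|f\|_{C^\alpha}\le L$ on that interval. Let $\mathcal F_\alpha^\circ$ be the class defined by the same bounds on the circle $\mathbb R/2\mathbb Z$, where noise is added modulo 2. The minimax risk is
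$$\mathcal R(\mathcal F)=\inf_{\widehat{\mathcal I}}\sup_{f\in\mathcal F}E\big|\widehat{\mathcal I}(Y_1,\dots,Y_n)-\mathcal I(f_t)\big|.$$
Unless stated otherwise,
$$s=n^{-\gamma},\qquad t=\lambda s,\qquad 0<\lambda<1,\qquad 0<\gamma<\frac4{4\alpha+1}.\tag{1}$$
All bounds are for large $n$, with constants depending on $\alpha,\gamma,\lambda,L,c_d,C_d$. The symbol $\lessapprox$ also hides powers of $\log n$, and $\|\cdot\|$ is the $L^2$ norm.

Put
$$\sigma=\sqrt s,\qquad b=\sqrt{s/\log n},\qquad N=nb^{2\alpha},\qquad M=N\sqrt{s/b}.$$
By (1), both $N$ and $M$ grow polynomially in $n$. Define
$$P=\frac{1+\sigma^{\alpha-2}}{\sqrt n},\qquad Q=b^{2\alpha-2}M^{-\lambda},\qquad H_k=b^{(k+1)\alpha-2}N^{-\frac\lambda2\left(1+\frac1k\right)}.$$
We prove that, throughout (1),
$$\boxed{\ \mathcal R(\mathcal F^\circ_\alpha)\asymp r_n:=P+Q+\max_{k\ge1}H_k.\ }\tag{2}$$
We also prove that there is $\gamma_*=\gamma_*(\alpha,\lambda)>0$ such that
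$$\boxed{\ \mathcal R(\mathcal F_\alpha)\asymp r_n\asymp\max_{k\ge1}H_k\qquad\text{for }0<\gamma<\gamma_*.\ }\tag{3}$$

*Remark 1.1 (the elbows).* We have $H_k=n^{-e_k+o(1)}$, where
$$e_k=\frac\gamma2\big((k+1)\alpha-2\big)+\frac\lambda2\Big(1+\frac1k\Big)(1-\alpha\gamma).$$
The maximum in (2) passes from $H_k$ to $H_{k+1}$ as $\gamma$ decreases through
$$\gamma_k=\frac{\lambda}{\alpha(k^2+k+\lambda)}.$$
As $\gamma\to0$,
$$\min_k e_k=\lambda/2+\sqrt{\alpha\lambda\gamma}+O(\gamma),\tag{4}$$
while the exponents of $P$ and $Q$ tend to $1/2$ and $\lambda$. Hence, for both classes, $\gamma_k$ is an elbow of the minimax exponent for every large $k$. For example, on the circle with $\alpha=1$ and $\lambda=\frac12$, the elbows are at $\gamma=\frac16,\frac1{13},\frac1{25},\frac1{41},\dots$

*Remark 1.2.* The theory of quadratic functionals would suggest the rate $P+Q$. At the right end of (1), its exponent is indeed Laurent's. But for $\alpha\ge2$, $\lambda>\frac12$ and small $\gamma$, we have $P+Q\asymp n^{-1/2}$, whereas the true exponent is close to $\lambda/2$.

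*Remark 1.3.* If $t=\lambda s$ with fixed $\lambda>1$, and $n^{-2/(2\alpha+1)}\le t\le c$, then $\mathcal R(\mathcal F_\alpha)\asymp n^{-1/2}t^{-3/4}$, as with clean data (Appendix C). There the endpoints set the rate. In (3), the least favorable perturbations avoid them.

*Remark 1.4.* For fixed $0<t<s$, we have $\mathcal R(\mathcal F^\circ_\alpha)=n^{-t/(2s)+o(1)}$ and $\mathcal R(\mathcal F_\alpha)\le n^{-1/2+o(1)}$ (Appendix C). So the exponent is continuous at $\gamma=0$ on the circle and discontinuous there on the interval.

*Remark 1.5.* We do not determine $\mathcal R(\mathcal F_\alpha)$ for $\gamma\ge\gamma_*$, where the endpoints may contribute again. The value of $\gamma_*$ given by our proof is small and has not been optimized.

## 2. Minimax upper bound

For a smooth positive function $q$, let $S_q=q'/q$ and $\psi_q=-2S_q'-S_q^2$. Integration by parts gives the score matching identity (Hyvärinen, 2005)
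$$\mathcal I(p)=\mathcal I(q)+\int\psi_q\,(p-q)+D(p,q),\qquad D(p,q)=\int p\,(S_p-S_q)^2\ge0.\tag{5}$$
We use $m=\lfloor n/2\rfloor$ observations to build a pilot $q$, and $m$ others to estimate the last two terms.

Let $\Pi_\nu$ be the Fourier projection onto frequencies $|\xi|\le\nu$, and let $\Pi^\perp_\nu=1-\Pi_\nu$. Put
$$\tau=\sigma\vee n^{-1/(2\alpha+1)},\qquad R_0=(\log n)/\tau.$$
Let $\mathbb P_m$ be the empirical measure of the first half. Choose $\hat f$ in a countable $L^2$-dense subset of the class so that $\|\hat f_s-\Pi_{R_0}\mathbb P_m\|$ is within $1/n$ of its infimum. Set $q=\hat f_t$.

Let $W_\nu$ be the Fourier multiplier $e^{(s-t)\xi^2/2}\mathbb 1\{|\xi|\le\nu\}$. Define cutoffs $R_1\asymp R_2\asymp1/b$ by
$$e^{sR_1^2}=N,\qquad e^{sR_2^2}=M.$$
Sums below run over the second half of the sample.

### 2.1. Periodic densities

Put $T=W_{R_1}\psi_q$ and $Z_i=(W_{R_2}\delta_{Y_i}-\Pi_{R_2}q)'$. Define
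$$\widehat L=\frac1m\sum_iT(Y_i)-\int T\hat f_s,\qquad \widehat D=\frac1{m(m-1)}\sum_{i\ne j}\int\frac{Z_iZ_j}q.\tag{6}$$

**Theorem 2.1.** *Under (1), the estimator $\mathcal I(q)+\widehat L+\widehat D$, clipped to $[0,1/t]$, has risk $O(r_n)$ uniformly over $\mathcal F_\alpha^\circ$.*

### 2.2. Compactly supported densities

Extend $\hat f|_{[-1,1]}$ to a 4-periodic function $\tilde f$ with $\tilde f\gtrsim1$ and $\|\tilde f\|_{C^\alpha}\lesssim1$. Put $\tilde\psi=\psi_{\tilde f_t}$, and define $\widehat L$ by (6) with $T=W_{R_1}\tilde\psi$. This correction ignores the jumps at $\pm1$.

**Theorem 2.2.** *There is $\gamma_*(\alpha,\lambda)>0$ such that for $0<\gamma<\gamma_*$, the estimator $\mathcal I(q)+\widehat L$, clipped to $[0,1/t]$, has risk $O(\max_kH_k)$ uniformly over $\mathcal F_\alpha$.*

## 3. Minimax lower bound

**Theorem 3.1.** *Under (1), $\mathcal R(\mathcal F_\alpha^\circ)\gtrsim r_n$.*

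The terms $P$ and $H_k$ come from the pair
$$f^0(x)=\tfrac12(1-A\cos\xi x),\qquad f^1(x)=f^0(x)-\tfrac12A'\cos k\xi x.\tag{7}$$
For $H_k$ we take $k\xi\approx R_1$, so that the data cannot detect the difference between $f^0$ and $f^1$. The wave of frequency $\xi$ is common to both densities. Its role is to make the Fisher information respond to that difference at first order.

Localizing the difference away from $\pm1$ gives the next result.

**Theorem 3.2.** *Under (1), $\mathcal R(\mathcal F_\alpha)\gtrsim\max_kH_k$.*

## 4. Mutual information and entropy: the parametric rate is lost

The mutual information between $\mu\sim f$ and its measurement at noise level $t$ differs from the entropy $h(f_t)=-\int f_t\log f_t$ by a known constant. With clean data, both can be estimated at rate $n^{-1/2}$ uniformly in $t$ (Kotekal, 2025, Section 4).

**Theorem 4.1.** *Under (1), the minimax rate for $h(f_t)$, and hence for the mutual information, over $\mathcal F_\alpha^\circ$ is*
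$$n^{-1/2}+b^2Q+b^2\max_kH_k.$$
*The same rate holds over $\mathcal F_\alpha$ for all sufficiently small $\gamma>0$.*

The proof is in Appendix C.

## 5. Proof ideas

### 5.1. Upper bound: the spectrum of the influence function

The bias and variance of $\widehat L$ depend on the high frequencies of $\psi_q$. A product of $k$ factors of $q$ can reach frequency $\nu$ using frequency $\nu/k$ in each factor. Its Gaussian damping is then only $e^{-t\nu^2/(2k)}$, but it pays the Hölder factor $\nu^{-\alpha}$ a total of $k$ times. The following bound makes this trade-off precise.

**Proposition 5.1.** *Let $F$ have period 2 or 4, with $F\gtrsim1$ and $\|F\|_{C^\alpha}\lesssim1$, and let $q=F_t$. Then $\|\psi_q\|_\infty\lesssim1+\sigma^{\alpha-2}$. Moreover, there is a constant $K$ such that for $1/\sigma\le\nu\le R_1$,*
$$\|\Pi_\nu^\perp\psi_q\|\lesssim(1+\sigma^{\alpha-2})e^{-s\nu^2}+\sum_{k=1}^K\nu^{2-k\alpha}e^{-t\nu^2/(2k)}.$$

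### 5.2. Upper bound: the endpoints

In general, an error of size $\delta$ at noise level $s$ can grow to $\delta^\lambda$ at level $t$. Near the edge of a known support, the exponent is strictly better. That a support constraint helps extrapolation is a classical idea; see Demanet & Townsend (2019) for stable extrapolation of analytic functions. We need the following form.

**Proposition 5.2.** *There is $\eta=\eta(\lambda)\in(0,\lambda\wedge(1-\lambda))$ with the following property. Let $g$ be supported in $[0,\infty)$, with $\|g\|_1\le2$ and $\|g_s\|_1\le\delta=e^{-sR^2/2}\le\frac12$. Then*
$$|g_t^{(j)}(x)|\lesssim R^{j+1}\delta^{\lambda+\eta}\qquad\text{for }x\le sR,\quad j=0,1.$$

### 5.3. Lower bound: the harmonics of one wave

By (5), $\mathcal I(p)-\mathcal I(q)\ge\int\psi_q(p-q)$, so there is no remainder to control. For the pair (7), the right side can be computed exactly.

**Proposition 5.3.** *Let $q=\frac12(1-a\cos\xi x)$, where $a=2\varrho/(1+\varrho^2)$ and $0<\varrho<1$. For $k\ge1$, the coefficient of $\cos k\xi x$ in $\psi_q$ is*
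$$c_k=-2\xi^2\varrho^k\Big(k+1+\frac{2\varrho^2}{1-\varrho^2}\Big)\le-2\xi^2(a/2)^k.$$

## A. Proofs: upper bound

Let $V_B$ be the Fourier multiplier $\chi_0(\xi/B)$, where $\chi_0$ is smooth, even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. It is bounded on $L^\infty$ uniformly in $B$. We use three standard facts about periodic functions.

- **(J)** If $\|F\|_{C^\alpha}\lesssim1$, Jackson's inequality gives $\|F-V_BF\|_\infty\lesssim B^{-\alpha}$. It also gives $\|\Pi_\nu^\perp F_u^{(j)}\|\lesssim\nu^{j-\alpha}e^{-u\nu^2/2}$ for $j=0,1$.
- **(B)** If $F$ has spectrum in $[-B,B]$, Bernstein's inequality gives $|F^{(j)}(x+iy)|\le B^je^{B|y|}\|F\|_\infty$.
- **(S)** If $F$ is analytic on $|\Im z|\le y$, Parseval's identity gives $\|\Pi_\nu^\perp F\|\lesssim e^{-\nu y}\sup_{|\Im z|=y}|F|$.

On the line, write $g^*(\zeta)=\int e^{i\zeta x}g(x)\,dx$.

### A.1. Proof of Proposition 5.1

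We have $q\asymp1$, $\|q'\|_\infty\lesssim1$ and $\|q''\|_\infty\lesssim1+\sigma^{\alpha-2}$. Since $\psi_q=-2q''/q+(q'/q)^2$, the first claim follows.

Split $q=v+w$, with $v=V_{1/\sigma}q$. By (J), on the real line $|w^{(j)}|\lesssim\sigma^{\alpha-j}$ for $j\le2$. On the strip $|y|\le2sR_1$ we have $e^{2|y|/\sigma}=n^{o(1)}$, so (B) gives
$$|v'|\le n^{o(1)},\qquad |v''|\le n^{o(1)}/\sigma,\qquad v(x+iy)=q(x)+o(1).\tag{8}$$
In particular, $\Re v\gtrsim1$ on the strip.

Next we claim that for $\rho\gtrsim1/\sigma$ and $j\le2$,
$$|w^{(j)}(x\pm it\rho)|\lesssim\rho^{j-\alpha}e^{t\rho^2/2}.\tag{9}$$
Put $B=(\rho/8)\vee(1/\sigma)$ and write $w=(F-V_BF)_t+(V_BF-V_{1/\sigma}F)_t$. The first part satisfies (9) by (J), because $\|\varphi_t^{(j)}(\cdot\pm it\rho)\|_1\lesssim\rho^je^{t\rho^2/2}$. The second part either vanishes, or has spectrum in $[-\rho/4,\rho/4]$ and supremum $O(\sigma^\alpha)$. By (B) it contributes $O(\sigma^\alpha\rho^je^{t\rho^2/4})$. Since $(\sigma\rho)^\alpha\lesssim e^{t\rho^2/4}$, this proves (9).

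Let $\psi^{[k]}$ be the $k$th Taylor coefficient of $\theta\mapsto\psi_{v+\theta w}$ at 0. On the real line, Taylor's theorem gives
$$\psi_q=\sum_{k=0}^K\psi^{[k]}+O(\sigma^{(K+1)\alpha-2}).$$
Fix $K$ so large that the remainder is $O(1/n)$. It is then $O(e^{-s\nu^2})$ for $\nu\le R_1$.

For $k\ge1$, $\psi^{[k]}$ is a finite linear combination of products. Each product has exactly $k$ factors from $w,w',w''$, has its other factors among $1/v,v',v''$, and carries two derivatives in total. It is therefore analytic on the strip. Take $\rho=\nu/k$. By (8), $|v'|\lesssim\rho$ and $|v''|\lesssim\rho^2$, so (9) gives
$$|\psi^{[k]}(x\pm it\nu/k)|\lesssim\nu^{2-k\alpha}e^{t\nu^2/(2k)}.$$
Applying (S) multiplies this by $e^{-t\nu^2/k}$ and yields the $k$th term of the bound.

For $k=0$, take $y=2s\nu$. By (B), $|\psi_v(x\pm iy)|\lesssim(1+\sigma^{\alpha-2})e^{8\sigma\nu}$. Since $e^{8\sigma\nu-2s\nu^2}\lesssim e^{-s\nu^2}$, (S) yields the first term. ∎

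### A.2. The pilot and the linear correction

From now on write $p=f_t$, $g=f-\hat f$ and $\Delta=g_t=p-q$. Put $\varepsilon=\tau^{\alpha(1-\lambda)}(n\tau)^{-\lambda/2}$. Since $(n\tau)^{-1/2}\le\tau^\alpha$, we have $\varepsilon\le\tau^\alpha$.

**Lemma A.1.** *On the circle, with probability at least $1-n^{-2}$,*
$$\|g_s\|\lessapprox(n\tau)^{-1/2},\qquad\|\Delta\|\lessapprox\varepsilon,\qquad\|\Delta'\|\lessapprox\varepsilon/\tau.$$
*The first bound also holds for $\mathcal F_\alpha$ when $\tau=\sigma$. Moreover, for some $c>0$,*
$$\varepsilon^2\tau^{1/2}\lesssim n^{-c}b^2Q,\qquad\text{and hence}\qquad\varepsilon^2\tau^{-3/2}\lesssim n^{-c}Q.\tag{10}$$

*Proof.* The variable $\|\Pi_{R_0}(\mathbb P_m-f_s)\|$ has mean $O(\sqrt{R_0/n})$, and changing one observation changes it by $O(\sqrt{R_0}/n)$. By the bounded differences inequality, it is $O(\sqrt{R_0\log n/n})$ with the stated probability.

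The bias $\|\Pi^\perp_{R_0}f_s\|$ is smaller than any power of $n$ if $\tau=\sigma$. Otherwise it is $O(\tau^\alpha)=O((n\tau)^{-1/2})$ by (J). The first bound follows from the definition of $\hat f$ and the triangle inequality.

Splitting at frequency $1/\tau$ gives $\|g\|\lesssim\|g_s\|+\tau^\alpha\lessapprox\tau^\alpha$. Hölder's inequality for the Fourier coefficients then gives $\|\Delta\|\le\|g\|^{1-\lambda}\|g_s\|^\lambda\lessapprox\varepsilon$. Considering the same two cases for $\tau$,
$$\|\Delta'\|\lesssim R_0\|\Delta\|+R_0^{1-\alpha}e^{-tR_0^2/2}\lessapprox\varepsilon/\tau.$$

Up to logarithms, the ratio $\varepsilon^2\tau^{1/2}/(b^2Q)$ equals $\sigma^{(1-\lambda)/2}$ if $\tau=\sigma$, and $(\sigma/\tau)^{1/2}M^{\lambda-1}$ otherwise. Together with $b\le\tau$, this proves (10). ∎

Since $0\le\mathcal I(f_t)\le1/t$ and the estimators are clipped, the exceptional event contributes $O(1/n)$ to the risk. Below we condition on a pilot that satisfies Lemma A.1.

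**Lemma A.2.** *Let $\psi=\psi_q$ be as in Proposition 5.1 and let $T=W_{R_1}\psi$. Then $\|T\|\lesssim\sqrt n\,r_n$. If $G$ has the same period and $\|\Pi_{R_1}^\perp G\|\lesssim b^\alpha$, then*
$$\Big|\int\psi\,G_t-\int T\,G_s\Big|\lesssim r_n.$$

*Proof.* The difference equals $\int(\Pi^\perp_{R_1}\psi)G_t$. By Proposition 5.1, it is at most a constant times
$$b^\alpha N^{-\lambda/2}\Big(\frac{1+\sigma^{\alpha-2}}N+\sum_{k\le K}b^{k\alpha-2}N^{-\lambda/(2k)}\Big)\lesssim P+\max_kH_k.$$
For the norm, Parseval's identity gives
$$\|T\|^2\le e\|\psi\|^2+\int_{1/\sigma}^{R_1}2s\nu\,e^{(s-t)\nu^2}\|\Pi^\perp_\nu\psi\|^2\,d\nu.$$
Apply Proposition 5.1 and substitute $u=s\nu^2$. With $\kappa_k=1-\lambda-\lambda/k$,
$$\|T\|^2\lesssim nP^2+\sum_{k\le K}s^{k\alpha-2}\int_1^{\log N}u^{2-k\alpha}e^{\kappa_ku}\,du.$$
If $\kappa_k>0$, the $k$th term is of order $b^{2k\alpha-4}N^{\kappa_k}=nH_k^2$. If $\kappa_k<0$, or if $\kappa_k=0$ and $k\ge2$, it is $O(s^{\alpha-2})=O(nP^2)$. In the remaining case $k=1$ and $\kappa_1=0$, it is $\lessapprox nH_1^2$. This is $O(nQ^2)$, because $Q/H_1=(b/s)^{\lambda/2}$ grows polynomially. ∎

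### A.3. Proof of Theorem 2.1

The density $f_s$ is bounded, so $\operatorname{Var}\widehat L\lesssim\|T\|^2/n$. By (J) and Lemma A.2,
$$E\Big|\widehat L-\int\psi_q\Delta\Big|\lesssim r_n.$$
In view of (5), it remains to prove $E|\widehat D-D(p,q)|\lesssim Q$.

*Reduction to a quadratic form.* We have $D(p,q)=\int(\Delta'-S_q\Delta)^2/p$, and the functions $S_q,\Delta',1/p,1/q$ are bounded. By Lemma A.1,
$$\Big|D(p,q)-\int\frac{(\Delta')^2}q\Big|\lesssim\|\Delta\|\|\Delta'\|+\|\Delta\|^2\lesssim Q.$$
Since $s/b\lessapprox\tau$, the same lemma gives
$$\sqrt{s/b}\,\|\Delta'\|^2\lesssim Q.\tag{11}$$

*Bias.* Put $u=\Pi_{R_2}\Delta'$ and $v=\Pi^\perp_{R_2}\Delta'$. Then $EZ_i=u$, so
$$\int\frac{(\Delta')^2}q-E\widehat D=\int\frac{v^2+2uv}q.$$
Let $B=1/(sR_2)\asymp b/s$. Since $B=o(R_2)$ and $t(R_2-B)^2\ge tR_2^2-2$, (J) gives
$$\|v\|^2\le\|\Pi^\perp_{R_2-B}\Delta'\|^2\lesssim Q.$$
The function $1/q$ is Lipschitz. It is therefore the sum of a bounded function with spectrum in $[-B,B]$ and a remainder of size $O(s/b)$. The first summand couples $v$ only to frequencies of $u$ above $R_2-B$. Using (11),
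$$\Big|\int\frac{uv}q\Big|\lesssim Q+\frac sb\|\Delta'\|\sqrt Q\lesssim Q.$$

*Variance.* Let $\mathcal A=\partial_xW_{R_2}$, with multipliers $a_\xi$. Put $\Lambda^2=R_2^2M^{1-\lambda}\asymp nQ\sqrt{s/b}$. Then $\max|a_\xi|\le\Lambda$, and summing a geometric series gives $\sum|a_\xi|^4\lesssim\Lambda^4b/s$.

As operators, $0\le\mathcal A^*q^{-1}\mathcal A\le C\mathcal A^*\mathcal A$. Hoeffding's decomposition and the boundedness of $f_s$ therefore give
$$\operatorname{Var}\widehat D\lesssim\frac{\|\mathcal A^*(u/q)\|^2}n+\frac{\|\mathcal A^*q^{-1}\mathcal A\|_{\rm HS}^2}{n^2}\lesssim\frac{\Lambda^2\|\Delta'\|^2}n+\frac{\Lambda^4b}{n^2s}\lesssim Q^2,$$
where the last step uses (11). ∎

### A.4. Proof of Proposition 5.2

The function $g^*$ is analytic and bounded in the upper half-plane. For real $u$, the hypotheses give $|g^*(Ru)|\le2\delta^{(1-u^2)_+}$. By subharmonicity of $\log|g^*|$,
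$$|g^*(R\zeta)|\le2\delta^{U(\zeta)},$$
where $U$ is the Poisson integral of $(1-u^2)_+$.

For $\zeta=u+i\eta$, let $\omega$ be the harmonic measure of $[-1,1]$ at $\zeta$, and let $\ell=\log(|\zeta+1|/|\zeta-1|)$. Evaluating $U(\zeta)=\frac1\pi\Im\int_{-1}^1\frac{1-v^2}{v-\zeta}\,dv$ gives
$$U(\zeta)+\lambda u^2-\lambda=(1-u^2)(\omega-\lambda)+\eta^2\omega+\frac{2\eta}\pi(u\ell-1).\tag{12}$$
We claim that for small $\eta$, (12) is at least $4\eta$ for every $u$. By symmetry take $u\ge0$, so that $u\ell\ge0$.

When $|1-u|\ge C_0\eta$, the value $\omega$ is within $O(1/C_0)$ of $\mathbb 1\{u<1\}$. So for a large $C_0=C_0(\lambda)$, the first term on the right of (12) is at least $c|1-u|$ there. Elsewhere it is at least $-3C_0\eta$. There are two cases.

- If $|1-u|\ge\sqrt\eta$, then (12) is at least $c\sqrt\eta-\eta$.
- If $|1-u|<\sqrt\eta$, then $u\ell\ge\frac13\log(1/\eta)$, and (12) is at least $\eta\big(\frac2{3\pi}\log\frac1\eta-3C_0-1\big)$.

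Both bounds exceed $4\eta$ for small $\eta$, which proves the claim.

Now shift the contour in the inversion formula:
$$g_t^{(j)}(x)=\frac1{2\pi}\int_{\Im z=\eta R}(-iz)^jg^*(z)e^{-tz^2/2-ixz}\,dz.$$
At $z=R(u+i\eta)$ and $x\le sR$, the integrand is at most $2|z|^j\delta^{U+\lambda u^2-\lambda\eta^2-2\eta}$ in modulus. The exponent is at least $\lambda+\eta$ by the claim, and at least $\lambda u^2-3$ because $U\ge0$. Integrating over $u$ gives the result. ∎

### A.5. Proof of Theorem 2.2

Put $\delta=n^{-1/2+\gamma}$, and define $R\asymp1/b$ by $\delta=e^{-sR^2/2}$. Take $\gamma$ so small that $\tau=\sigma$ and $\delta\le\sigma^{\alpha+1}$. Outside $[-2,2]$, $g_s$ has mass $O(e^{-c/s})$, so Lemma A.1 gives $\|g_s\|_1\le\delta$. By (5),
$$\mathcal I(p)-\mathcal I(q)-\widehat L=\Big(\int\tilde\psi\Delta-\widehat L\Big)+\int(\psi_q-\tilde\psi)\Delta+D(p,q).\tag{13}$$

*The first term.* Taylor expansion at the endpoint gives
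$$g(1-x)=\sum_{0\le j<\alpha}a_jx_+^j+O(|x|^\alpha)\qquad(x\in\mathbb R),$$
where $x_+^0=\mathbb 1\{x\ge0\}$. Hence, for $|y|\le1$,
$$g_s(1-\sigma y)=\sum_ja_j\sigma^j(x_+^j*\varphi_1)(y)+O(\sigma^\alpha).$$
The functions $x_+^j*\varphi_1$ are real analytic and have distinct growth at $+\infty$, so they are linearly independent on $[-1,1]$. Taking $L^1[-1,1]$ norms gives $|a_j|\sigma^j\lesssim\sigma^\alpha+\delta/\sigma\lesssim\sigma^\alpha$.

Subtract $\chi_0(x/\sigma)\sum_ja_jx_+^j$ from $g(1-x)$, and do the same at the other endpoint. The subtracted pieces have $L^2$ norm $O(\sigma^{\alpha+1/2})=O(b^\alpha)$. What remains has bounded $C^\alpha$ norm on $[-1,1]$ and vanishing Taylor polynomials at $\pm1$, so it has bounded $C^\alpha(\mathbb R)$ norm.

By (J), the 4-periodization $G$ of $g$ thus satisfies $\|\Pi^\perp_{R_1}G\|\lesssim b^\alpha$. The periodization of $f_s$ is bounded, so Lemma A.2 gives $E|\int\tilde\psi\Delta-\widehat L|\lesssim r_n$.

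*The other two terms.* In this part, $C$ in an exponent does not depend on $\gamma$. Because $f$ and $\hat f$ are supported in $[-1,1]$,
$$|S_p|+|S_q|\lesssim\frac{1+|x|}s,\qquad|\psi_q|+|\tilde\psi|\lesssim\frac{1+x^2}{s^2}.\tag{14}$$
The region $|x|\ge2$ therefore contributes $O(e^{-c/s})$ to both terms. Proposition 5.2, applied at each endpoint, gives
$$|\Delta|+|\Delta'|\lesssim s^{-C}\delta^{\lambda+\eta}\qquad\text{for }|x|\ge1-sR.\tag{15}$$
For $|x|\le1-sR$, the functions $q$ and $\tilde f_t$ and their first two derivatives differ by $O(s^{-C}e^{-(sR)^2/(2t)})=O(s^{-C}\delta)$. Both functions are bounded below there, so $|\psi_q-\tilde\psi|\lesssim s^{-C}\delta$. With (14) and (15), the second term of (13) is $O(s^{-C}\delta^{\lambda+\eta})$.

The integrand of $D(p,q)$ equals $(S_p-S_q)(\Delta'-S_q\Delta)$. By (14) and (15), its integral over $1\le|x|\le2$ is $O(s^{-C}\delta^{\lambda+\eta})$.

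On $[-1,1]$ we have $p\gtrsim1$. Also $|g^*(\xi)|\le\min(2,\delta e^{s\xi^2/2})$, which implies $|\Delta^*(\xi)|\le2\min(\delta^\lambda,e^{-t\xi^2/2})$. This interval therefore contributes
$$O\big(s^{-2}(\|\Delta\|^2+\|\Delta'\|^2)\big)=O(s^{-C}\delta^{2\lambda}).$$

The last two terms of (13) are thus $O(n^{-(\lambda+\eta)/2+C\gamma})$. Since $\eta$ depends only on $\lambda$, (4) shows that for small $\gamma$ this bound, $P$ and $Q$ are all $o(\max_kH_k)$. ∎

## B. Proofs: lower bound

We use Le Cam's method in the following form (Tsybakov, 2009, Chapter 2). Suppose that a mixture of sample laws has bounded $\chi^2$-divergence from the sample law under $f^0$. If the functional differs from its value at $f^0$ by at least $d$ for every member of the mixture, then the minimax risk is $\gtrsim d$.

Since $H_k\le b^{(k+1)\alpha-2}$, the maximum of $H_k$ is attained at a bounded index. It therefore suffices to treat each fixed $k$.

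### B.1. Proof of Proposition 5.3

By scaling, take $\xi=1$. The function $q$ is proportional to $|1-\varrho e^{ix}|^2$, so $S_q=2\sum_{j\ge1}\varrho^j\sin jx$. The coefficient of $\cos kx$ in $S_q'$ is $2k\varrho^k$. In $S_q^2$ it is
$$\frac{4\varrho^{k+2}}{1-\varrho^2}-2(k-1)\varrho^k.$$
These give the formula for $c_k$. The inequality follows from $\varrho\ge a/2$. ∎

### B.2. Proof of Theorem 3.1

*The terms $P$ and $H_k$.* Take the pair (7) with $\xi\in\pi\mathbb N$ and small $A,A'>0$. By (5) and Proposition 5.3,
$$\mathcal I(f^1_t)-\mathcal I(f^0_t)\ge\xi^2(A/2)^kA'e^{-t\xi^2(k+k^2)/2},\qquad\chi^2(f_s^1\|f_s^0)\lesssim(A')^2e^{-sk^2\xi^2}.\tag{16}$$
With $c$ a small constant, make the following choices.

| Harmonic | $\xi$ | $A$ | $A'$ | Separation, up to constants |
|---|---|---|---|---|
| $1$ | $\pi$ | $c$ | $c/\sqrt n$ | $n^{-1/2}$ |
| $1$ | $\pi\lceil1/\sigma\rceil$ | $c\sigma^\alpha$ | $c/\sqrt n$ | $\sigma^{\alpha-2}n^{-1/2}$ |
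| $k$ | $\pi\lceil R_1/(\pi k)\rceil$ | $cb^\alpha$ | $cb^\alpha$ | $H_k$ |

In each row both densities lie in $\mathcal F_\alpha^\circ$, and the divergence in (16) is $O(1/n)$. The second row uses $n^{-1/2}\le\sigma^\alpha$. The third uses $sk^2\xi^2=\log N+o(1)$.

*The term $Q$.* Let $J=\lceil b/s\rceil$, and consider the translated Fejér kernels
$$F_j(x)=F(x-2j/J),\qquad F(x)=\Big(\frac{\sin(\pi Jx/2)}{J\sin(\pi x/2)}\Big)^2,\qquad1\le j\le J.$$
They are nonnegative, sum to 1, and have integral $2/J$ and spectrum in $(-\pi J,\pi J)$. For $a\in\mathbb R^J$ put $E_a=\sum_ja_jF_j$. Jensen's inequality gives $\|E_a\|^2\le2|a|^2/J$. For a sign vector $a$ we have $|E_a|\le1$ and $E_a(2j/J)=a_j$, so (B) gives $\|E_a\|\gtrsim1$.

Let $\xi$ be the least element of $\pi\mathbb N$ that is at least $R_2+\pi J$. Put
$$g^a=cb^\alpha E_a\cos\xi x,\qquad f^a=\tfrac12+g^a.$$
The frequencies of $g^a$ have modulus between $R_2$ and $R_2+2\pi J$. By (B), $f^a\in\mathcal F_\alpha^\circ$ for every sign vector $a$. Since $sR_2J+sJ^2\lesssim1$,
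$$\mathcal I(f_t^a)\gtrsim\|(g_t^a)'\|^2\gtrsim b^{2\alpha}R_2^2e^{-tR_2^2}\asymp Q.$$
The uniform density has Fisher information 0.

Define the matrix $\Gamma$ by $a^\top\Gamma a'=2\int g_s^ag_s^{a'}$. Then $\|\Gamma\|_{\rm op}\lesssim b^{2\alpha}/(MJ)$. Let $a,a'$ be independent uniform sign vectors. The divergence of the mixture from the uniform sample law satisfies
$$1+\chi^2=E(1+a^\top\Gamma a')^n\le Ee^{n^2|\Gamma a|^2/2}\le\exp\Big(\frac{CN^2}{M^2J}\Big)\lesssim1.\qquad∎$$

### B.3. Proof of Theorem 3.2

Take $\xi$ and $A$ from the third row of the table, and put $\omega=k\xi$. Let $f^0$ be the density in (7), restricted to $[-1,1]$. Fix a smooth probability density $\beta$ supported in $[-\frac12,\frac12]$, and set
$$g=-\frac A{2\omega}\big(\beta(x)\sin\omega x\big)',\qquad f^1=f^0+g.$$
Both densities lie in $\mathcal F_\alpha$.

Since $|g|\lesssim f^0$, we have $\chi^2(f^1_s\|f^0_s)\lesssim\|g_s\|^2+\int_{|x|>1}|g_s|$, and the last integral is $O(e^{-c/s})$. Moreover,
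$$\|g_s\|^2\lesssim\frac{A^2}{\omega^2}\int(\omega+v)^2|\beta^*(v)|^2e^{-s(\omega+v)^2}\,dv\lesssim A^2e^{-s\omega^2}+n^{-2}\lesssim\frac1n.$$
Here we split the integral at $|v|=\sigma^{-1/2}$. Below that point $s\omega|v|=o(1)$. Above it we use that $\beta^*$ decays faster than any power.

Let $q=f^0_t$, and let $\tilde\psi=\sum_jc_j\cos j\xi x$ be the function of Proposition 5.3 with $a=Ae^{-t\xi^2/2}$. On $[-\frac34,\frac34]$ we have $\psi_q-\tilde\psi=O(e^{-c/s})$. Outside this interval, $\int(1+x^2)|g_t|=O(e^{-c/s})$. By (5) and (14),
$$\mathcal I(f_t^1)-\mathcal I(f_t^0)\ge\sum_jc_je^{-tj^2\xi^2/2}\int g(x)\cos j\xi x\,dx-O(e^{-c/s}).$$
The $j$th integral equals $-\frac{Aj}{2k}\int\beta(x)\sin\omega x\,\sin j\xi x\,dx$. This is $-\frac A4\mathbb 1\{j=k\}$, up to an error that is smaller than any power of $n$, uniformly in $j$. Since $\sum_j|c_j|\lesssim\xi^2$, the separation is $\gtrsim|c_k|Ae^{-t\omega^2/2}\gtrsim H_k$. ∎

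## C. Remaining proofs

*Proof of Theorem 4.1.* For the functional $-h$, identity (5) holds with $\psi_q=\log q$ and $D(p,q)=\mathrm{KL}(p\|q)$. We clip the estimators to a fixed interval containing all possible values, and make the following changes.

1. *Linear term.* In A.1, $\psi^{[0]}=\log v$ is analytic and bounded on the strip, and $\psi^{[k]}=(-1)^{k-1}(w/v)^k/k$. So Proposition 5.1 holds with $1+\sigma^{\alpha-2}$ and $\nu^2$ both replaced by 1. Lemma A.2 then holds with $n^{-1/2}+b^2\max_kH_k$ in place of $r_n$, since every term with $\kappa_k\le0$ is now $O(1)$.

2. *Quadratic term.* On the circle, $\mathrm{KL}(p\|q)=\frac12\int\Delta^2/q+O(\|\Delta\|_\infty\|\Delta\|^2)$. Since $\Delta$ is Lipschitz, $\|\Delta\|_\infty\lesssim\|\Delta\|^{2/3}\lessapprox\tau^{2/3}$, so the remainder is $O(b^2Q)$ by (10). Use $\widehat D/2$ with the derivative removed from $Z_i$. The calculation in A.3 bounds its error by a constant times $b^2Q+\sqrt{s/b}\,\|\Delta\|^2$, which is $O(b^2Q)$ by (10).

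3. *Endpoints.* In A.5, replace (14) by $|\log q|\lesssim(1+x^2)/s$. Since $|\Delta|\lesssim q$, we have $\mathrm{KL}(p\|q)\le\int\Delta^2/q\lesssim\|\Delta\|^2+\int_{|x|>1}|\Delta|$. The same estimates then apply.

4. *Lower bounds.* In Proposition 5.3 the coefficient becomes $c_k=-2\varrho^k/k$. Thus B.2 and B.3 give the separation $b^2H_k$, and the first row of the table gives $n^{-1/2}$. For the sign mixture, $\mathrm{KL}(f^a_t\|\frac12)\gtrsim\|g_t^a\|^2\gtrsim b^2Q$. ∎

*Proof of Remark 1.3.* The estimator $\hat p=\frac1n\sum_i\varphi_{t-s}(\cdot-Y_i)$ is unbiased for $p=f_t$. Since $t-s\asymp t$,
$$\operatorname{Var}\hat p\lesssim\frac p{n\sqrt t},\qquad\operatorname{Var}\hat p'\lesssim\frac p{nt^{3/2}}.$$
Truncate $\hat p$ and $\hat p'$ as in Kotekal (2025, equations (10) and (11)), and plug them in. By the mean value theorem, the error is at most a constant times
$$\int S^2|\hat p-p|+S|\hat p'-p'|,\qquad S=1+\frac{\varphi_t(x-1)+\varphi_t(x+1)}{p}.$$
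His Lemma A.2 gives $\int S^2\sqrt p\lesssim t^{-1/2}$ and $\int S\sqrt p\lesssim1$, so the risk is $O(n^{-1/2}t^{-3/4})$. His Theorem 3.1 gives a matching lower bound for clean data. It applies here because noise can be added to clean data. ∎

*Proof of Remark 1.4.* For fixed $s$, the pilot satisfies $\|g_s\|\lessapprox n^{-1/2}$. By (5),
$$\int\psi_q\Delta\le\mathcal I(p)-\mathcal I(q)\le\int\psi_p\Delta.$$
On the circle, the error of $\mathcal I(q)$ is therefore $O(\|\Delta\|)\lessapprox n^{-t/(2s)}$. Conversely, use (16) with $\xi=\pi$, $k=\lceil\sqrt{\log n/s}/\pi\rceil$, $A=c$ and $A'=ck^{-\alpha}$. This gives the lower bound $n^{-t/(2s)}e^{-O(\sqrt{\log n})}$.

On the interval, (14) and Gaussian tails bound the error by $n^{o(1)}\sup_{|\xi|\le C\sqrt{\log n}}|g^*(\xi)|+1/n$. On this range, $g^*$ is within $1/n$ of its Taylor polynomial of degree $d=\lceil3\log n/\log\log n\rceil$. For fixed small $\theta>0$, we have $|g^*(\xi)|\le n^{-1/2+s\theta^2/2+o(1)}$ on $|\xi|\le\theta\sqrt{\log n}$. By Chebyshev's bound on the growth of polynomials, passing to the larger range costs a factor $(2C/\theta)^d=n^{o(1)}$. Let $\theta\to0$. ∎

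## References

- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35.
- Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15.
- Cao, W., Dytso, A., Fauß, M., Poor, H. V. and Feng, G. (2020). Nonparametric estimation of the Fisher information and its applications. arXiv:2005.03622.
- Daras, G., Dimakis, A. G. and Daskalakis, C. (2024). Consistent diffusion meets Tweedie. *ICML*.
- Delaigle, A. (2008). An alternative view of the deconvolution problem. *Statist. Sinica* 18.
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
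- Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory* 66.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.
- Kotekal, S. (2025). Sharp optimality of simple, plug-in estimation of the Fisher information of a smoothed density. *ICML*, PMLR 267.
- Lacour, C. (2006). Rates of convergence for nonparametric deconvolution. *C. R. Math.* 342.
- Laurent, B. (1997). Estimation of integral functionals of a density and its derivatives. *Bernoulli* 3.
- Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* 45.
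- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
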